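# Estimating a divergent number of spikes when the Fisher matrix does not exist: the minimax exponent for Gaussian populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent Gaussian samples, of sizes $T$ and $n$ proportional to the dimension $p$, have covariance matrices $\Sigma_1=\Sigma_2+\Delta$ and $\Sigma_2$, where $\Delta$ is non-negative definite of rank $q=o(n)$. The $q$ spikes of $\Sigma_2^{-1}\Sigma_1$ are usually estimated from the Fisher matrix, which requires $p\le n$. We allow any proportions. We assume that the spectrum of $\Sigma_2$ lies in a known interval $[a,b]$, $0<a<b$, and that the spikes diverge, at any speed and without separation. We prove that the minimax value of the largest relative error over the $q$ spikes is $(q/n)^{\alpha+o(1)}$. Let $\gamma=\lim p/(n+T)$. If $\gamma\le1$, then $\alpha=1/2$. If $\gamma>1$, then $0<\alpha<1/2$, and $2\alpha$ is the harmonic measure of the circle $|s|=\sqrt\gamma$, seen from $s=1$ in the disc slit along $[0,1-a/b]$. Under the same spectral bounds, we also find the exponent for quadratic forms of a Gaussian precision matrix when the ratio of dimension to sample size tends to a constant above one.

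**Keywords:** Fisher matrix, Harmonic measure, Minimax estimation, Random matrix theory, Spiked population model.

## 1 Introduction

Many multivariate procedures whiten one sample by the covariance matrix of another. When the dimension is comparable to the sample sizes, this step distorts the data, and random matrix theory tells us how to correct the distortion. When the dimension exceeds the size of the whitening sample, the step cannot be carried out. It is then natural to ask how much can still be learned.

Consider two $p$-variate populations with covariance matrices
$$\Sigma_1=\Sigma_2+\Delta,\qquad \Delta\succeq0,\quad \operatorname{rank}\Delta=q .$$
The eigenvalues of $\Sigma_2^{-1}\Sigma_1$ are $\lambda_1\ge\dots\ge\lambda_q>1$ and $p-q$ ones. The *spikes* $\lambda_i$ are the signal-to-noise ratios of the model. Given sample covariance matrices $S_1$ and $S_2$, based on $T$ and $n$ observations, one usually estimates them from the eigenvalues $\hat\lambda_i$ of the Fisher matrix $S_2^{-1}S_1$.

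The limiting spectrum of this matrix was found by Wachter [17]. For fixed $q$, the phase transition and the fluctuations of its outliers are described in [5, 18], and for more general populations in [10]. Following the one-sample work [2], Xie, Zeng and Zhu [19] let both $q$ and the spikes diverge. They assume finite fourth moments, $p/n\to y<1$, $q=o(n^{1/6})$, $q^2/\lambda_q\to0$, and conditions on the relative sizes of the spikes. They prove that $\hat\lambda_i/\lambda_i\to(1-y)^{-1}$, with a root-$n$ central limit theorem for separated spikes. They also point to the difficulty of estimating $\Sigma_2$ as an obstacle to further inference.

The factor $(1-y)^{-1}$ blows up at $p=n$. This paper asks whether that barrier belongs to the Fisher matrix or to the statistical problem, and what accuracy is possible beyond it. We treat Gaussian populations with $aI\preceq\Sigma_2\preceq bI$, diverging spikes, $q=o(n)$, and $p,n,T$ proportional. Put $\gamma=\lim p/(n+T)$.

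* If $\gamma<1$, all spikes can be estimated simultaneously with relative error of order $\sqrt{q/n}$, and this order is optimal. This holds even if $p>n$.
* If $\gamma>1$, they can still be estimated consistently, but no estimator is uniformly root-$n$ consistent, even for $q=1$. The optimal error is $(q/n)^{\alpha+o(1)}$, where $\kappa=1-a/b$ and
$$\alpha=\frac12\int_\kappa^1\frac{ds}{\sqrt{s(s-\kappa)(\gamma-\kappa s)}}\bigg/\int_\kappa^{\sqrt\gamma}\frac{ds}{\sqrt{s(s-\kappa)(\gamma-\kappa s)}} .$$

The closest earlier work concerns a single quadratic form $u^\top\Sigma^{-1}u$, or equivalently the residual variance in a regression with unknown design covariance. Kong and Valiant [12] approximated $1/x$ by a polynomial and obtained consistent estimators with fewer observations than variables. Hong, Li and Pan [9] recently gave consistent estimators of such forms for $p>n$. Verzelen and Gassiat [16] showed that consistency fails when $p$ is polynomially larger than $n$. To our knowledge, neither the optimal exponent nor the impossibility of root-$n$ estimation was known for $p/n\to y>1$. Theorem 2.4 gives both.

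Our estimator combines Mestre's contour integrals [13] with a polynomial chosen by a convex program. The dual program supplies the hypotheses for the lower bound. Duality between approximation and moment matching is a familiar device [3], and its combination with a complex-analytic interpolation inequality follows Polyanskiy, Suresh and Wu [15].

The main difficulty is that both hypotheses are far from white noise, so they cannot be compared through a white null model. We construct instead a joint law in which the data are Gaussian given the hidden directions of $\Sigma_2$, and these directions are Gaussian given the data. The comparison then becomes an explicit Gaussian computation. A related Gaussian relaxation is used for spherical integrals in [8].

Section 2 defines the estimator and states the results. Section 3 proves them, using four lemmas established in Section 4.

## 2 Main results

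### 2.1 Notations and assumptions

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $s_i(\cdot)$ for the $i$-th largest singular value and $\operatorname{eig}_i(\cdot)$ for the $i$-th largest eigenvalue. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries. Constants $C$ may change from line to line. All $O_p$ and $o_p$ statements are uniform over the parameter set.

**Assumption 2.1.** $p/n\to y\in(0,\infty)$, $p/T\to c\in(0,\infty)$ and $1\le q=o(n)$.

**Assumption 2.2.** The observations are independent, with $T$ drawn from $\mathcal N(0,\Sigma_1)$ and $n$ from $\mathcal N(0,\Sigma_2)$. The pair $(\Sigma_1,\Sigma_2)$ belongs to
$$\Theta_n=\{aI\preceq\Sigma_2\preceq bI,\ \ \Delta=\Sigma_1-\Sigma_2\succeq0,\ \ \operatorname{rank}\Delta=q,\ \ \lambda_q\ge L_n\},$$
where $0<a<b$ are known constants and $L_n\to\infty$ at any speed.

The spikes have no upper bound and may have any multiplicities. Dividing the data by $\sqrt b$, we take $b=1$ in the construction and in the proofs. Put $\gamma=cy/(c+y)$ and $\delta_n=\sqrt{q/n}$.

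For $r\ge1$ and $0<\kappa<1$, define
$$\omega(r,\kappa)=\frac{\mathcal I(1)}{\mathcal I(r)},\qquad \mathcal I(x)=\int_\kappa^x\frac{ds}{\sqrt{s(s-\kappa)(r^2-\kappa s)}},\tag{2.1}$$
and set
$$\alpha=\tfrac12\,\omega\big(\max(1,\sqrt\gamma),\,1-a/b\big).\tag{2.2}$$
The function $\omega$ is continuous, $\omega(1,\kappa)=1$, and $0<\omega(r,\kappa)<1$ for $r>1$.

### 2.2 Consistency

The estimator has two ingredients. For $S=WW^\top$ with $W\in\mathbb R^{d\times N}$, let
$$m(x)=\frac1N\operatorname{tr}(x-W^\top W)^{-1},\qquad \Phi(x)=I+W(x-W^\top W)^{-1}W^\top=x(x-S)^{-1},$$
and
$$H_k(S)=-\frac1{2\pi\mathrm i}\oint\Big(1-\frac1{m(x)}\Big)^k\frac{m'(x)}{m(x)}\,\Phi(x)\,dx,\qquad k\ge0.\tag{2.3}$$
The contour winds once around the convex hull of the spectrum of $W^\top W$. Outside this hull $m$ has no zeros, so the choice of contour is immaterial. Each $H_k(S)$ is a real symmetric matrix determined by $S$ and $N$. For example, $H_1(S)=I-S$.

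Next, for $r>1$, $0<\kappa<1$ and $0<\delta<1$, let $J=\lceil\log\delta/\log\kappa\rceil$ and
$$\mathcal E(\delta)=\min_{\beta\in\mathbb R^{J+1}}\bigg\{\max_{0\le s\le\kappa}\Big|\frac1{1-s}-\sum_{k=0}^J\beta_ks^k\Big|+\delta\sum_{k=0}^J|\beta_k|r^k\bigg\}.\tag{2.4}$$

Fix $\eta\in(0,1)$. The estimator is computed in four steps.

**(i)** Find the $q$ leading eigenvectors of the sample covariance matrix of the first $\lfloor\eta T\rfloor$ observations from population 1. Rotate the coordinates so that these are the first $q$ axes, and discard those observations. The remaining sample sizes are $n_1=T-\lfloor\eta T\rfloor$ and $n_2=n$.

**(ii)** In sample $j=1,2$, let $\hat A_j$ be the sample covariance matrix of the first $q$ coordinates. Regress the other $d=p-q$ coordinates on them by least squares. Let $\hat B_j\in\mathbb R^{d\times q}$ be the coefficient matrix and $R_j$ the residual matrix of sums of squares and products. Put
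$$N=n_1+n_2-2q,\qquad \rho=\frac{n_1-q}{N},\qquad S=\frac{R_1+R_2}{N},\qquad \hat D=\hat B_1-\hat B_2 .$$

**(iii)** Let $\gamma_\eta=\lim d/N$. Let $\beta$ solve (2.4) with $\delta=\delta_n$, $r=r_\eta=\max(1,\sqrt{\gamma_\eta})+\eta$ and $\kappa=\kappa_\eta=1-a/(1+\eta)$. Put
$$\hat H=\frac1{1+\eta}\sum_{k=0}^J\beta_kH_k\Big(\frac S{1+\eta}\Big),\qquad \hat K=\hat D^\top\hat H\hat D-\frac d{n_1}\hat A_1^{-1}-\frac d{n_2}\hat A_2^{-1}.$$

**(iv)** With $\hat M=(\hat A_2^{-1}-\hat A_1^{-1})^{-1}$, put
$$\hat\Psi=\hat A_2^{-1}+\hat A_2^{-1}\hat M\hat K(I-\rho\hat M\hat K)^{-1}\hat M\hat A_2^{-1},\qquad \tilde\lambda_i=1+\operatorname{eig}_i\{(\hat A_1-\hat A_2)\hat\Psi\}.$$
If an inverse fails to exist, or if $\hat A_1-\hat A_2$ or $\hat\Psi$ is not positive definite, set $\tilde\lambda_i=1$.

**Theorem 2.1.** *Suppose that Assumptions 2.1 and 2.2 hold. For every $\varepsilon>0$ and every sufficiently small fixed $\eta$,*
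$$\max_{1\le i\le q}\Big|\frac{\tilde\lambda_i}{\lambda_i}-1\Big|=O_p\big\{(q/n)^{\alpha-\varepsilon}\big\}.$$
*If $\gamma<1$, $\eta$ is so small that $\gamma_\eta<1$, and $\hat H$ is replaced by $(1-d/N)S^{-1}$, then the error is $O_p(\sqrt{q/n})$.*

**Remark 2.1.** Compared with the consistency theorem of [19], the condition $y<1$ is removed, $q=o(n^{1/6})$ becomes $q=o(n)$, and the spikes need only diverge. On the other hand, [19] needs neither Gaussian data nor bounds on $\Sigma_2$, and it gives a limiting distribution, which we do not.

**Remark 2.2.** Some restriction on $\Sigma_2$ is necessary once $p-q\ge n$. Let $\Sigma_2$ be the covariance matrix of $(B\xi+\sigma\xi',\xi)$, where $\xi\in\mathbb R^{p-q}$ and $\xi'\in\mathbb R^q$ are independent and standard Gaussian. Let $\Delta=\ell\operatorname{diag}(I_q,0)$, so that every spike equals $1+\ell/\sigma^2$. Give $B$ independent $\mathcal N(0,\ell)$ entries. Given the last $p-q$ rows $\Xi$ of the combined data matrix, the first $q$ rows are independent Gaussian vectors with covariance
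$$\ell\{\Xi^\top\Xi+\operatorname{diag}(I_T,0_n)\}+\sigma^2I .$$
The matrix in braces is almost surely positive definite. Hence any two values of $\sigma$ become indistinguishable as $\ell\to\infty$.

### 2.3 The minimax exponent

No estimator improves on the exponent of Theorem 2.1, even for the largest spike alone. Below, $\check\lambda_1$ ranges over all estimators.

**Theorem 2.2.** *Suppose that Assumptions 2.1 and 2.2 hold. Then*
$$\liminf_{n\to\infty}\ \inf_{\check\lambda_1}\ \sup_{\Theta_n}\ \Pr\Big(\Big|\frac{\check\lambda_1}{\lambda_1}-1\Big|>t_n\Big)\ge\frac13$$
*in each of the following cases.*

*(a) $t_n=c_0\sqrt{q/n}$, for a sufficiently small constant $c_0>0$.*

*(b) $\gamma>1$ and $t_n=(q/n)^{\alpha+\varepsilon}$, for any $\varepsilon>0$. In this case the bound holds even if $\Delta$ is revealed to the estimator.*

Let $\mathcal R_n$ be the infimum of those $t$ for which some estimator satisfies
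$$\sup_{\Theta_n}\Pr\Big(\max_{i\le q}|\check\lambda_i/\lambda_i-1|>t\Big)\le\frac14 .$$
The two theorems together give the main result.

**Corollary 2.3.** *Under Assumptions 2.1 and 2.2, $\mathcal R_n=(q/n)^{\alpha+o(1)}$. If $\gamma<1$, then $\mathcal R_n\asymp\sqrt{q/n}$.*

**Remark 2.3.** The exponent depends on the sample sizes only through $p/(n+T)$. For $\gamma=2$ it is about $0.39$ when $b/a=2$, and about $0.22$ when $b/a=10$. For $\gamma=4$ the corresponding values are $0.33$ and $0.16$. When $\gamma\ge1$ we do not identify the factor $(q/n)^{o(1)}$.

The same arguments settle the underlying one-sample problem.

**Theorem 2.4.** *Suppose that $N$ independent $\mathcal N(0,\Sigma)$ vectors are observed, where $aI\preceq\Sigma\preceq bI$ and $p/N\to\gamma\in(1,\infty)$. Let $U_0$ be a known $p\times q$ matrix with orthonormal columns, $1\le q=o(N)$. The minimax error for estimating $U_0^\top\Sigma^{-1}U_0$ in spectral norm, defined at probability level $1/4$ as above, is $(q/N)^{\alpha+o(1)}$, with $\alpha$ given by (2.2).*

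**Remark 2.4.** The residual variance in the regression of the first coordinate on the others is $1/(\Sigma^{-1})_{11}\in[a,b]$. In this model its minimax error is therefore $N^{-\alpha+o(1)}$, with $\alpha<1/2$.

## 3 Proofs of the theorems

For Theorem 2.1, we express the spikes through $q\times q$ matrices. Only one of them involves a high-dimensional inverse, and both samples help to estimate it. For Theorem 2.2, we build two priors under which the noise has exactly the same law, and compare the conditional laws of $\Delta$ given the noise.

Two standard facts are used throughout.

**(G1)** The singular values of a $k\times N$ standard Gaussian matrix, $k\le N$, lie within $\sqrt k+O_p(1)$ of $\sqrt N$ [4, Theorem II.13].

**(G2)** If $V\in\mathbb R^{d\times k}$, $k\le d$, has independent columns $\mathcal N(0,C_l)$ with $\|C_l\|\le1$, then $\|V^\top V-\operatorname{diag}(\operatorname{tr}C_l)\|=O_p(\sqrt{dk})$.

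Fact (G2) follows by applying Bernstein's inequality to $|Vu|^2$, for $u$ in a $1/4$-net of the unit sphere with at most $9^k$ points.

**Proof of Theorem 2.1.** We may assume $\varepsilon<\alpha$.

*Step 1: the preliminary rotation.* Write $\Delta=\Gamma\Gamma^\top$ with $\Gamma\in\mathbb R^{p\times q}$, and let $\Pi$ project onto the kernel of $\Delta$. Since $\lambda_q-1=\operatorname{eig}_q(\Gamma^\top\Sigma_2^{-1}\Gamma)$, we have $s_q(\Gamma)^2\ge a(L_n-1)$.

The data matrix in (i) can be represented as $X_0=\Gamma F+\Sigma_2^{1/2}G$, with $F$ and $G$ standard Gaussian. By (G1), $\|\Pi X_0\|=O_p(\sqrt n)$, and $s_q(X_0)\ge C^{-1}\sqrt{nL_n}$ with probability tending to one. The matrix $\hat U$ of the $q$ leading left singular vectors of $X_0$ therefore satisfies
$$\|\Pi\hat U\|\le\|\Pi X_0\|/s_q(X_0)=o_p(1).$$
From now on we condition on $X_0$, assume $\|\Pi\hat U\|^2\le\eta/(1+\eta)$, and use the rotated coordinates. The ranges of $\hat U$ and $\Delta$ have equal dimension, so
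$$(I-\Pi)_{11}\succeq(1+\eta)^{-1}I,\qquad \Pi_{22}\succeq(1+\eta)^{-1}I,$$
where the subscripts refer to blocks of sizes $q$ and $d$.

*Step 2: a formula for the spikes.* In population $j$, let $A_j$ be the covariance matrix of the first block, $B_j$ the regression coefficient of the second block on the first, and $\Omega_j$ the residual covariance matrix. Then $aI\preceq A_2\preceq I$ and $aI\preceq\Omega_2\preceq I$. For large $n$,
$$\Delta_{11}=A_1-A_2\succeq\frac{a(L_n-1)}{1+\eta}I\succeq A_2 .$$
Hence $M=(A_2^{-1}-A_1^{-1})^{-1}=A_1\Delta_{11}^{-1}A_2$ satisfies $aI\preceq M\preceq2I$. Also $\Sigma_1^{-1}\succeq(I+\Delta)^{-1}\succeq\Pi$, so
$$\Omega_1^{-1}=(\Sigma_1^{-1})_{22}\succeq(1+\eta)^{-1}I .$$

Put $D=B_1-B_2$. Subtracting $B_2$ times the first block from the second leaves the spikes unchanged. It transforms $\Sigma_2$ and $\Sigma_1$ into
$$\begin{pmatrix}A_2&0\\0&\Omega_2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}A_1&A_1D^\top\\DA_1&\Omega_1+DA_1D^\top\end{pmatrix}.$$
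Their difference has rank $q$ and invertible upper block $\Delta_{11}$. It therefore equals $P\Delta_{11}P^\top$, where $P$ has upper block $I_q$ and lower block $DA_1\Delta_{11}^{-1}=DMA_2^{-1}$. Comparing the lower right blocks gives
$$\Omega_1=\Omega_2+DMD^\top.\tag{3.1}$$
In particular, $\|D\|\le C$. With $K_2=D^\top\Omega_2^{-1}D$, the factorization also gives
$$\lambda_i=1+\operatorname{eig}_i(\Delta_{11}\Psi),\qquad \Psi=A_2^{-1}+A_2^{-1}MK_2MA_2^{-1}\succeq I.\tag{3.2}$$

Let $\Omega=\rho\Omega_1+(1-\rho)\Omega_2$ and $K=D^\top\Omega^{-1}D$. The spectrum of $\Omega$ lies in $[a,1+\eta]$. By (3.1), $\Omega\Omega_2^{-1}D=D(I+\rho MK_2)$. Consequently
$$(I-\rho MK)^{-1}=I+\rho MK_2,\qquad K_2=K(I-\rho MK)^{-1},\tag{3.3}$$
and the inverse in (3.3) has bounded norm.

*Step 3: estimation of $K$.* By normal regression theory [14, Theorem 3.2.10], $R_j$ is Wishart with $n_j-q$ degrees of freedom and scale $\Omega_j$, and it is independent of $(\hat A_j,\hat B_j)$. Moreover,
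$$\hat B_j=B_j+\Omega_j^{1/2}G_j(n_j\hat A_j)^{-1/2},$$
where $G_j$ is a $d\times q$ standard Gaussian matrix independent of $\hat A_j$. By (G1),
$$\|A_j^{-1/2}\hat A_jA_j^{-1/2}-I\|=O_p(\delta_n),\qquad\|\hat D\|=O_p(1).\tag{3.4}$$

Expand $\hat D^\top\Omega^{-1}\hat D$. Conditionally on its other factors, each cross term is $n^{-1/2}$ times a $q\times q$ standard Gaussian matrix, multiplied by matrices of norm $O_p(1)$. It is thus $O_p(\delta_n)$. For the two quadratic noise terms, use (G2) and $\operatorname{tr}(\Omega^{-1}\Omega_j)=d+O(q)$, which follows from (3.1). We obtain
$$\hat D^\top\Omega^{-1}\hat D=K+\frac d{n_1}\hat A_1^{-1}+\frac d{n_2}\hat A_2^{-1}+O_p(\delta_n).\tag{3.5}$$

We next couple $S$ with a Wishart matrix. By (3.1), $S$ has the law of $WW^\top$ with
$$\sqrt N\,W=\Omega_2^{1/2}G+DM^{1/2}F,\qquad F=(F_1,0),$$
where $G$ and $F_1$ are independent standard Gaussian matrices of sizes $d\times N$ and $q\times\rho N$. Since $G$ is invariant under right rotations, the conditional law of $WW^\top$ depends on $F$ only through $FF^\top$.

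Take a further independent $q\times N$ standard Gaussian matrix $F'$, and replace $F$ by $(F_1F_1^\top)^{1/2}(F'F'^\top)^{-1/2}F'$. By (G1), the new $F$ satisfies $\|F-\sqrt\rho F'\|=O_p(\sqrt q)$. Hence $W$ is within $O_p(\delta_n)$ of
$$W'=N^{-1/2}\big(\Omega_2^{1/2}G+\sqrt\rho\,DM^{1/2}F'\big),$$
whose columns are independent $\mathcal N(0,\Omega/N)$.

Since $\hat D$ is independent of $S$, Lemma 4.3 applies conditionally on $\hat D$, with covariance matrix $\Omega/(1+\eta)$. The spectrum of $I-\Omega/(1+\eta)$ lies in $[0,\kappa_\eta]$. So the first term of (2.4) bounds the approximation error, and the second bounds the order of the stochastic error:
$$\|\hat D^\top(\hat H-\Omega^{-1})\hat D\|=O_p\{\mathcal E(\delta_n)\}.\tag{3.6}$$
As $\eta\to0$, $\omega(r_\eta,\kappa_\eta)\to2\alpha$. For small $\eta$, Lemma 4.1 therefore gives $\delta_n\le\mathcal E(\delta_n)\le Ce_n$, where $e_n=(q/n)^{\alpha-\varepsilon}$. By (3.5), $\|\hat K-K\|=O_p(e_n)$.

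Now suppose that $\gamma_\eta<1$ and $\hat H=(1-d/N)S^{-1}$. Put $S'=W'W'^\top$. By (G1), $\|S^{-1}-S'^{-1}\|=O_p(\delta_n)$. For any $U$ with $q$ orthonormal columns, $N(U^\top S'^{-1}U)^{-1}$ is Wishart with $N-d+q$ degrees of freedom and scale $(U^\top\Omega^{-1}U)^{-1}$ [14, Theorem 3.2.11]. Choose $U$ whose range contains that of $\hat D$. Then (G1) shows that the left side of (3.6) is $O_p(\delta_n)$. In this case we take $e_n=\delta_n$.

*Step 4: conclusion.* By (3.4), $\hat A_j^{-1}-A_j^{-1}$ and $\hat M-M$ are $O_p(\delta_n)$. With (3.3), this gives $\|\hat\Psi-\Psi\|=O_p(e_n)$. We have $\Psi\succeq I$ and $A_1+A_2\preceq3\Delta_{11}$. Hence, for some $e=O_p(e_n)$,
$$(1-e)\Psi\preceq\hat\Psi\preceq(1+e)\Psi,\qquad(1-e)\Delta_{11}\preceq\hat A_1-\hat A_2\preceq(1+e)\Delta_{11}.$$
The ordered eigenvalues of a product of two positive definite matrices increase with each factor. When $e<1$, (3.2) thus gives
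$$(1-e)^2\le\frac{\tilde\lambda_i-1}{\lambda_i-1}\le(1+e)^2\qquad\text{for all }i\le q .$$
Both assertions follow. $\square$

**Proof of Theorem 2.2.** Throughout, $v$ is uniform on $\{\pm q^{-1/2}\}^q$.

For (a), take $\Sigma_2=I$ and $\Sigma_1=\operatorname{diag}\{L_n(I_q+\vartheta vv^\top),I_{p-q}\}$, with either $\vartheta=0$ or $\vartheta=\sqrt{q/T}/10$. Both choices lie in $\Theta_n$ for large $n$, and $\lambda_1=L_n(1+\vartheta)$. By Lemma 4.4, the two laws of the data are within $1/10$ in total variation. So every test between them has an error probability of at least $9/20$. An estimator with relative error at most $c_0\delta_n$ identifies the hypothesis if $c_0$ is small. This proves (a).

For (b), put $N=n+T$ and $\gamma_N=p/N$. Fix $r\in(1,\sqrt\gamma)$ and $\kappa\in(0,1-a)$ such that $\omega=\omega(r,\kappa)<2\alpha+\varepsilon$. Let $\delta=c_1\sqrt{q/N}$, with $c_1>0$ chosen in Step 3. Lemma 4.1 provides a signed measure $\mu$ with masses $\mu_1,\dots,\mu_k$ at points $s_1,\dots,s_k\in[0,\kappa]$, where $k=O(\log(1/\delta))$, such that
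$$\sum_i|\mu_i|\le1,\qquad\Big|\sum_i\mu_is_i^l\Big|\le\delta r^l\ \ (l\ge0),\qquad\sum_i\frac{\mu_i}{1-s_i}=\mathcal E\ge C^{-1}\delta^\omega .\tag{3.7}$$
Add the point $s_0=0$, and put $\tau_i=s_i/(1-s_i)$. Since $\omega<1$,
$$\xi:=\sqrt{(k+1)q/N}=o(\mathcal E).$$

*Step 1: a law with Gaussian conditionals.* Give $W\in\mathbb R^{p\times N}$ and $V=(V_0,\dots,V_k)$, with $V_i\in\mathbb R^{p\times q}$, the joint density proportional to
$$\exp\Big\{-\frac12\|W\|_F^2-\frac12\sum_{i=0}^k\Big((p-Ns_i)\|V_i\|_F^2+\tau_i\|W^\top V_i\|_F^2\Big)\Big\}.\tag{3.8}$$
This is integrable because $p>N$. Given $V$, the columns of $W$ are independent $\mathcal N(0,\Sigma)$, where
$$\Sigma^{-1}=I+\sum_i\tau_iV_iV_i^\top .$$
Given $W$, all columns of $V$ are independent. With $S=WW^\top/N$, those of $V_i$ have the law $\mathcal N(0,g_{s_i}(S)/p)$, where
$$g_s(x)=\frac{\gamma_N}{\gamma_N-s+sx/(1-s)}=\frac{\gamma_N(1-s)}{s^2-(1+\gamma_N-x)s+\gamma_N}.\tag{3.9}$$

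Take $v$ independent of $(V,W)$. Under hypothesis $h\in\{0,1\}$, define
$$\Lambda_0=I_q,\qquad\Lambda_i=|\mu_i|I_q+h\mu_ivv^\top\succeq0\quad(1\le i\le k),$$
$$U=\sum_{i=0}^kV_i\Lambda_i^{1/2},\qquad\Sigma_2=\Sigma,\qquad\Delta=2L_nUU^\top .$$
These formulas define two priors. The data can be generated from $(W,U)$ in the same way under both. Use $n$ columns of $W$ as the second sample, and add $\sqrt{2L_n}\,UF$ to the other $T$ columns, with $F$ an independent standard Gaussian matrix. It is therefore enough to consider estimators that observe $(W,U)$. Such estimators know $\Delta$.

*Step 2: the priors are admissible and separated.* The matrix $G=\Sigma^{-1/2}W$ is standard Gaussian and independent of $V$. The difference $W-G$ has rank at most $(k+1)q$. By the rank inequality [1, Theorem A.44], the spectral distribution functions of $S$ and $GG^\top/N$ differ by at most $(k+1)q/p$. Since $\gamma\ne1$, the latter is within $O_p(N^{-1/2})$, in supremum norm, of the Marchenko–Pastur distribution function with ratio $\gamma_N$ [7].

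The Marchenko–Pastur law has mass $1-1/\gamma_N$ at zero. In the variable $x=|\sqrt{\gamma_N}e^{\mathrm i\theta}-1|^2$, $0<\theta<\pi$, its continuous part is $(2/\pi)x^{-1}\sin^2\theta\,d\theta$. In this variable the last denominator in (3.9) equals $|\sqrt{\gamma_N}e^{\mathrm i\theta}-s|^2$. For real $|u|,|u'|<1$, expansion in sine series gives
$$\frac2\pi\int_0^\pi\frac{\sin^2\theta\,d\theta}{|1-ue^{\mathrm i\theta}|^2\,|1-u'e^{\mathrm i\theta}|^2}=\frac1{1-uu'} .$$
The Marchenko–Pastur mean of $g_s$ is therefore
$$\frac{\gamma_N-1}{\gamma_N-s}+\frac{1-s}{\gamma_N-s}=1 .$$
For $s\in[0,\kappa]$, the functions $g_s$ are monotone and uniformly bounded on $[0,\infty)$. Hence $\max_i|p^{-1}\operatorname{tr}g_{s_i}(S)-1|=O_p(\xi)$. Applying (G2) conditionally on $W$ gives
$$\|V^\top V-I\|=O_p(\xi).\tag{3.10}$$

It follows that $I\preceq\Sigma^{-1}\preceq\{(1-\kappa)^{-1}+o_p(1)\}I$. Since $1-\kappa>a$, we have $aI\preceq\Sigma\preceq I$ with probability tending to one.

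By (3.10), $V^\top\Sigma^{-1}V$ is within $O_p(\xi)$ of the block diagonal matrix with blocks $(1-s_i)^{-1}I_q$. As $\|\sum_i\Lambda_i\|\le3$, we conclude that $\|U\|^2\le3+o_p(1)$ and
$$U^\top\Sigma^{-1}U=\theta_0I_q+h\,\mathcal E\,vv^\top+o_p(\mathcal E),\tag{3.11}$$
where $\theta_0=1+\sum_{i\ge1}|\mu_i|/(1-s_i)\in[1,1+1/a]$. Thus both priors give $\Theta_n$ probability tending to one, and
$$\lambda_1=1+2L_n\{\theta_0+h\,\mathcal E+o_p(\mathcal E)\}.\tag{3.12}$$

*Step 3: the hypotheses cannot be told apart.* The law of $W$ does not depend on $h$. Let $\Pi_V$ project onto the orthogonal complement of the columns of $V$. Then $\Pi_V\preceq\Sigma\preceq I$, so
$$G^\top\Pi_VG\preceq W^\top W\preceq G^\top G .$$
By (G1), each eigenvalue $x_j$ of $S$ is either zero or within $o_p(1)$ of $[(\sqrt\gamma-1)^2,(\sqrt\gamma+1)^2]$, uniformly in $j$.

For $x$ in this interval, both roots of $s^2-(1+\gamma-x)s+\gamma$ have modulus $\sqrt\gamma$. For $x=0$, we have $g_s(0)=\gamma_N/(\gamma_N-s)$. Fix $r'\in(r,\sqrt\gamma)$. With probability tending to one, all the functions $s\mapsto g_s(x_j)$ are therefore analytic and bounded by one constant on $|s|\le r'$. Their $l$-th Taylor coefficients are then at most $Cr'^{-l}$ in modulus, and (3.7) gives
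$$\max_{j\le p}\Big|\sum_i\mu_ig_{s_i}(x_j)\Big|\le C\delta\sum_{l\ge0}(r/r')^l\le C\delta .\tag{3.13}$$
The constant does not depend on $c_1$.

Condition on such a $W$, and write $U$ in an eigenbasis of $S$. Given $v$, the rows of $U$ are independent centered Gaussian vectors. Row $j$ has covariance
$$\frac1p\sum_ig_{s_i}(x_j)\Lambda_i=\frac{\bar g_j}{p}\big(I_q+h\vartheta_jvv^\top\big),$$
where
$$\bar g_j=1+\sum_{i\ge1}|\mu_i|g_{s_i}(x_j)\ge1,\qquad\vartheta_j=\frac1{\bar g_j}\sum_{i\ge1}\mu_ig_{s_i}(x_j).$$
By (3.13), $\max_j|\vartheta_j|\to0$ and $\sum_j\vartheta_j^2\le Cc_1^2q$. Choose $c_1$ so that this sum is at most $q/100$. Lemma 4.4 then shows that the two laws of $(W,U)$ are within $1/10+o(1)$ in total variation.

Finally, $(q/n)^{\alpha+\varepsilon}=o(\mathcal E)$ by (3.7). Test $h$ by comparing $\check\lambda_1$ with $1+2L_n(\theta_0+\mathcal E/2)$. By (3.12), each error probability of this test is at most $\sup_{\Theta_n}\Pr(|\check\lambda_1/\lambda_1-1|>t_n)+o(1)$. The two error probabilities sum to at least $9/10-o(1)$, which proves (b). $\square$

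**Proof of Theorem 2.4.** For the upper bound, let $S$ be the sample covariance matrix. Let $\beta$ solve (2.4) with $\delta=\sqrt{q/N}$, $\kappa=1-a$ and $r$ slightly above $\sqrt\gamma$. By Lemma 4.3, the estimator $\sum_k\beta_kU_0^\top H_k(S)U_0$ has error $O_p\{\mathcal E(\delta)\}$. Now apply Lemma 4.1.

For the lower bound, use the pair $(W,U)$ just constructed, which required only $p/N\to\gamma>1$ and $q=o(N)$. Write $U=OU_0(U^\top U)^{1/2}$, where the orthogonal matrix $O$ is a measurable function of $U$. Given $(V,v)$, the columns of $O^\top W$ are a sample from $\mathcal N(0,O^\top\Sigma O)$.

Apply any estimator to this sample, and multiply the result on both sides by $(U^\top U)^{1/2}$. This estimates $U^\top\Sigma^{-1}U$, and the error is enlarged by a factor of at most $\|U\|^2\le3+o_p(1)$. By (3.11), an error $o(\mathcal E)$ with probability at least $3/4$ would give a test of $h$ whose error probabilities sum to at most $1/2+o(1)$. This contradicts Step 3 above. $\square$

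## 4 Some technical lemmas

**Lemma 4.1.** *Fix $r>1$ and $0<\kappa<1$, and write $\omega=\omega(r,\kappa)$. For every $\varepsilon>0$ there is a constant $C$ such that, for all $0<\delta<1$,*
$$\max\big\{\delta,\ (2+r)^{-1}\delta^\omega\big\}\le\mathcal E(\delta)\le C\delta^{\omega-\varepsilon}.$$
*There is also a signed measure $\mu$ on $[0,\kappa]$, with at most $J+3$ atoms and total variation at most one, such that*
$$\int\frac{d\mu(s)}{1-s}=\mathcal E(\delta),\qquad\Big|\int s^l\,d\mu(s)\Big|\le\delta r^l\quad\text{for all }l\ge0 .$$

**Proof.** Write the maximum in (2.4) as a maximum of integrals against signed measures of total variation at most one. The vectors
$$\Big(\int d\mu,\ \dots,\ \int s^Jd\mu,\ \int(1-s)^{-1}d\mu\Big)$$
form a compact convex subset of $\mathbb R^{J+2}$, namely the convex hull of the vectors given by signed unit point masses. The minimax theorem lets us minimize over $\beta$ first. This gives
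$$\mathcal E(\delta)=\max\Big\{\int\frac{d\mu}{1-s}:\ \|\mu\|_{TV}\le1,\ \Big|\int s^ld\mu\Big|\le\delta r^l\ \text{ for }l\le J\Big\}.$$
By Carathéodory's theorem, some maximizer has at most $J+3$ atoms. For $l>J$ its moments are at most $\kappa^l\le\delta$ in modulus. A mass $\delta$ at zero is feasible, so $\mathcal E(\delta)\ge\delta$.

Let $\mathcal D=\{|s|<r\}\setminus[0,\kappa]$. The integrand in (2.1) has a single-valued analytic branch on $\mathcal D$. The corresponding differential is purely imaginary along the slit. It is also purely imaginary along the circle, where $s(s-\kappa)(r^2-\kappa s)=s^2|s-\kappa|^2$. Hence $u_r=\operatorname{Re}\mathcal I/\mathcal I(r)$ is single-valued and harmonic on $\mathcal D$, with boundary values $0$ on the slit and $1$ on the circle. So $\omega=u_r(1)$ is the harmonic measure of the circle.

For the lower bound, let $\beta$ be optimal and put $f(s)=1-(1-s)\sum_k\beta_ks^k$. Then $f(1)=1$ and $|f|\le\mathcal E$ on the slit. On the circle,
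$$|f|\le1+(1+r)\mathcal E/\delta\le(2+r)\mathcal E/\delta .$$
Since $\log|f|$ is subharmonic, $1\le\mathcal E^{1-\omega}\{(2+r)\mathcal E/\delta\}^\omega$. Therefore $\mathcal E\ge(2+r)^{-1}\delta^\omega$.

For the upper bound, we may assume $\varepsilon<\omega$. Choose $r'>r$ with $u_{r'}(1)>\omega-\varepsilon/2$. Let $\mu$ be the maximizer and put $F(\zeta)=\int(\zeta-s)^{-1}d\mu(s)$. The moment bounds give $|F|\le\delta/(r'-r)$ on $|\zeta|=r'$. The level set $\{u_{r'}=\varepsilon/2\}$ has positive distance from the slit, so $|F|\le C$ there. Thus
$$\log|F|\le\log C+(u_{r'}-\varepsilon/2)\log\delta$$
on the boundary of $\{u_{r'}>\varepsilon/2\}$, and hence inside it. At $\zeta=1$ this gives $\mathcal E=F(1)\le C\delta^{\omega-\varepsilon}$. $\square$

In the next two lemmas, $d/N\to\gamma'\in(0,\infty)$, $G$ is a $d\times N$ standard Gaussian matrix, and $0\preceq\Omega\preceq I$ has eigenvalues $t_1,\dots,t_d$. Put
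$$W'=\frac{\Omega^{1/2}G}{\sqrt N},\qquad x(w)=w+\frac1N\sum_{i=1}^d\frac{wt_i}{w-t_i}.$$

**Lemma 4.2.** *Fix $w_-<0$, $w_+>1$ and $\epsilon>0$. With probability at least $1-Ce^{-N/C}$, uniformly in $\Omega$, the spectrum of $W'^\top W'$ lies in $[x(w_-)-\epsilon,\ x(w_+)+\epsilon]$.*

**Proof.** Let $g_0\in\mathbb R$, $g_1\in\mathbb R^N$ and $g_2\in\mathbb R^d$ be standard Gaussian and independent of each other and of $G$. For unit vectors $u\in\mathbb R^N$ and $v\in\mathbb R^d$, put $z=\Omega^{1/2}v$ and
$$X_{u,v}=z^\top Gu+|z|g_0,\qquad Y_{u,v}=|z|\,g_1^\top u+g_2^\top z .$$
The covariance of $X$ minus that of $Y$ is $(1-u^\top u')(|z||z'|-z^\top z')\ge0$, and it vanishes when $u=u'$. By the inequalities of Slepian and Gordon [6], $\max X$ is stochastically smaller than $\max Y$, and $\min_u\max_vX$ is stochastically larger than $\min_u\max_vY$.

Condition on the sign of $g_0$. Up to a factor $2$, the upper tail of $\max_u|\Omega^{1/2}Gu|$ is then bounded by that of $\max Y$, and the lower tail of $\min_u|\Omega^{1/2}Gu|$ by that of $\min_u\max_vY$.

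Let
$$\zeta_w=w|g_1|^2+g_2^\top w\Omega(w-\Omega)^{-1}g_2 .$$
Its mean is $Nx(w)$. By Bernstein's inequality, it is within $N\epsilon/2$ of its mean outside an exponentially small event. For $w=w_+$, the Cauchy–Schwarz inequality gives
$$Y_{u,v}\le\zeta_w^{1/2}\big\{v^\top\Omega v/w+v^\top(w-\Omega)v/w\big\}^{1/2}=\zeta_w^{1/2}.$$
This proves the upper bound.

For $w=w_-$, there is nothing to prove unless $x(w)>\epsilon$, so we may assume $\zeta_w>0$. Put $v_0=(\Omega-w)^{-1}\Omega^{1/2}g_2$, $A=g_2^\top\Omega^{1/2}v_0$ and $B=|\Omega^{1/2}v_0|$. Then $\zeta_w=|w|(A-|g_1|^2)$ and $|w||v_0|^2=A-B^2$. Taking $v=v_0/|v_0|$ gives
$$\min_u\max_vY_{u,v}\ge\frac{A-|g_1|B}{|v_0|}\ge\frac{\{(A-|g_1|^2)(A-B^2)\}^{1/2}}{|v_0|}=\zeta_w^{1/2}.$$
The second inequality holds because both numerators are positive and their squares differ by $A(B-|g_1|)^2$. $\square$

The resolvent approximation in the next proof is of a standard type; see [11] for much finer results. We need it uniformly in $\Omega$ and on a $q$-dimensional subspace, so we prove it directly.

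**Lemma 4.3.** *Let $1\le q=o(N)$, $\delta=\sqrt{q/N}$ and $r>\max(1,\sqrt{\gamma'})$. Let $S=WW^\top$, where $\|W-W'\|=O_p(\delta)$. Uniformly in $\Omega$ and in deterministic $D\in\mathbb R^{d\times q}$ with $\|D\|\le1$,*
$$\sup_{k\ge0}\ r^{-k}\big\|D^\top\{H_k(S)-(I-\Omega)^k\}D\big\|=O_p(\delta).$$

**Proof.** Fix $\max(1,\sqrt{\gamma'})<r_1<r_0<r$, and let $\mathcal W=\{w:|w-1|\ge r_1\}$.

*Step 1: the contour.* For $w\in\mathcal W$ and $t\in[0,1]$, we have $|w-t|\ge r_1-1+t\ge r_1t$. Therefore, for $w,w'\in\mathcal W$,
$$x(w)-x(w')=(w-w')\Big\{1-\frac1N\sum_i\frac{t_i^2}{(w-t_i)(w'-t_i)}\Big\},\tag{4.1}$$
where the subtracted term has modulus at most $d/(Nr_1^2)\le1-c_2$ for some $c_2>0$. It follows that
$$c_2|w-w'|\le|x(w)-x(w')|\le2|w-w'| .$$
By (4.1), $x$ is also increasing on the real points of $\mathcal W$, and $\operatorname{Im}x(w)/\operatorname{Im}w\ge c_2$.

Let $\mathcal K_\epsilon=[x(1-r_1)-\epsilon,\ x(1+r_1)+\epsilon]$. For small fixed $\epsilon$, the points $x(w)$ with $|w-1|\ge r_0$ stay at distance at least $C^{-1}$ from $\mathcal K_\epsilon$. When $|\operatorname{Im}w|$ exceeds a small constant, this follows from the bound on the imaginary part. Otherwise it follows by comparing $x(w)$ with $x(\operatorname{Re}w)$. The same properties show that the image of the circle $\mathcal C=\{|w-1|=r_0\}$ winds once around $\mathcal K_\epsilon$.

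*Step 2: expectations.* For now, compute $m$, $\Phi$ and $Q=(x-W'^\top W')^{-1}$ from $W'$. Evaluate them at $x=x(w)$, for $w$ in the annulus $r_0\le|w-1|\le R$, where $R$ is a large constant.

Let $\chi\in[0,1]$ be a Lipschitz function of the extreme eigenvalues of $W'^\top W'$. Choose it equal to one when they lie in $\mathcal K_{\epsilon/2}$, and zero when one of them lies outside $\mathcal K_\epsilon$. By Lemma 4.2, $\Pr(\chi\ne1)\le Ce^{-N/C}$. On $\{\chi>0\}$, the matrices $W'$, $Q$ and $\Phi$ have bounded norms. Hence $\chi m$ and $\chi\,u^\top\Phi u$, for $|u|\le1$, are $CN^{-1/2}$-Lipschitz functions of $G$.

Gaussian integration by parts in the first factor of $\Phi-I=W'QW'^\top$ gives
$$\mathrm E\,\chi(\Phi-I)=\mathrm E\,\chi\big(m\Omega\Phi+N^{-1}\Omega W'Q^2W'^\top\big)+O(e^{-N/C}).$$
The last term accounts for derivatives of $\chi$. Put $\bar m=\mathrm E\chi m$ and $\bar\Phi=\mathrm E\chi\Phi$. Gaussian concentration gives $\mathrm E|\chi m-\bar m|\le CN^{-1/2}$, so in spectral norm
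$$(I-\bar m\Omega)\bar\Phi=I+O(N^{-1/2}).$$
Since $\bar\Phi$ is bounded, so is $(I-\bar m\Omega)^{-1}$, and
$$\bar\Phi=(I-\bar m\Omega)^{-1}+O(N^{-1/2}).\tag{4.2}$$
The identity $N^{-1}\operatorname{tr}(\Phi-I)=xm-1$ now yields
$$x(w)\,\bar m=1+\frac1N\sum_i\frac{\bar mt_i}{1-\bar mt_i}+O(N^{-1/2}).$$
Thus $|\bar m|\ge C^{-1}$ and $x(1/\bar m)=x(w)+O(N^{-1/2})$.

By (4.1), $|1/\bar m-w|\le CN^{-1/2}$ whenever $1/\bar m\in\mathcal W$. This condition holds on the outer circle, where $|\bar m|\le2/R$. It also holds whenever $|1/\bar m-w|<r_0-r_1$. Since $\bar m$ is continuous in $w$ and the annulus is connected, we conclude that
$$\bar m=1/w+O(N^{-1/2}),\qquad\bar\Phi=w(w-\Omega)^{-1}+O(N^{-1/2})\tag{4.3}$$
throughout the annulus.

*Step 3: fluctuations.* Gaussian concentration and a $1/4$-net of the unit sphere of $\mathbb R^q$ give $\mathrm E\|D^\top(\chi\Phi-\bar\Phi)D\|\le C\delta$. By (4.3), Fubini's theorem and Markov's inequality,
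$$\oint_{\mathcal C}\Big(|m-1/w|+\big\|D^\top\{\Phi-w(w-\Omega)^{-1}\}D\big\|\Big)\,|dw|=O_p(\delta).\tag{4.4}$$
Replacing $W'$ by $W$ moves the spectrum by $O_p(\delta)$, and changes $m$ and $\Phi$ by $O_p(\delta)$ uniformly on $\mathcal C$. So (4.4) also holds for the quantities computed from $W$, which we use from now on.

With probability tending to one, $m(x(w))$ has a bounded derivative on $\mathcal C$. Then (4.4) implies that $\hat w=1/m(x(w))$ satisfies $\sup_{\mathcal C}|\hat w-w|=o_p(1)$. Hence, with probability tending to one, the curve $\hat w$ lies in $\{|\hat w-1|\le r\}$, winds once around $[0,1]$ at distance at least $C^{-1}$, and has bounded derivative. Use $x(\mathcal C)$ as the contour in (2.3). Together with Cauchy's formula, this gives
$$H_k(S)-(I-\Omega)^k=\frac1{2\pi\mathrm i}\oint(1-\hat w)^k\big\{m\Phi-(\hat w-\Omega)^{-1}\big\}\,d\hat w .$$
The matrix in braces equals $m\{\Phi-w(w-\Omega)^{-1}\}+O(|m-1/w|)$. Since $|1-\hat w|^k\le r^k$, the claim follows from (4.4), simultaneously for all $k$. $\square$

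**Lemma 4.4.** *Let $\vartheta_1,\dots,\vartheta_l$ satisfy $|\vartheta_j|\le1/2$ and $\sum_j\vartheta_j^2\le q/100$. Let $P_0$ be the law of $l$ independent $\mathcal N(0,I_q)$ vectors. Under $P_1$, first draw $v$ uniformly from $\{\pm q^{-1/2}\}^q$, and then draw the vectors independently from $\mathcal N(0,I_q+\vartheta_jvv^\top)$. The total variation distance between $P_0$ and $P_1$ is at most $1/10$.*

**Proof.** Let $v'$ be an independent copy of $v$. A Gaussian integration gives
$$\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0=\mathrm E\prod_j\big\{1-\vartheta_j^2(v^\top v')^2\big\}^{-1/2}\le\mathrm E\exp\big\{q(v^\top v')^2/100\big\}.$$
The even moments of $\sqrt q\,v^\top v'$ are at most those of a standard normal variable. The right side is therefore at most $(1-1/50)^{-1/2}<1.02$. By the Cauchy–Schwarz inequality, the total variation distance is at most $\frac12\sqrt{0.02}<1/10$. $\square$

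## References

[1] Z. D. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[2] T. T. Cai, X. Han and G. Pan. Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices. *Ann. Statist.* 48, 2020.

[3] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.

[4] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland, 2001.

[5] P. Dharmawansa, I. M. Johnstone and A. Onatski. Local asymptotic normality of the spectrum of high-dimensional spiked F-ratios. arXiv:1411.3875, 2014.

[6] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[7] F. Götze and A. Tikhomirov. Rate of convergence in probability to the Marchenko–Pastur law. *Bernoulli* 10, 2004.

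[8] A. Guionnet and M. Maïda. A Fourier view on the R-transform and related asymptotics of spherical integrals. *J. Funct. Anal.* 222, 2005.

[9] S. Hong, W. Li and G. Pan. High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815, 2026.

[10] D. Jiang, Z. Hou, Z. Bai and R. Li. Invariance principle and CLT for the spiked eigenvalues of large-dimensional Fisher matrices and applications. arXiv:2203.14248, 2022.

[11] A. Knowles and J. Yin. Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169, 2017.

[12] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31, 2018.

[13] X. Mestre. Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Trans. Inform. Theory* 54, 2008.

[14] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

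[15] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *Proceedings of the Conference on Learning Theory*, 2017.

[16] N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24, 2018.

[17] K. W. Wachter. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* 8, 1980.

[18] Q. Wang and J. Yao. Extreme eigenvalues of large-dimensional spiked Fisher matrices with application. *Ann. Statist.* 45, 2017.

[19] J. Xie, Y. Zeng and L. Zhu. Limiting laws for extreme eigenvalues of large-dimensional spiked Fisher matrices with a divergent number of spikes. arXiv:2009.10285, 2020.
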